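# A Short Proof of Variance Convergence for Green Simulation with Ergodic States

Claude

*Autonomous unpublished manuscript*

Green simulation estimates a performance measure by reweighting the output of earlier simulation experiments. Feng and Staum (2017) found the asymptotic variance of their individual likelihood ratio estimator at a fixed target state. They assume conditionally independent replications, a common support, finite single-sample variances with a finite stationary mean, and a state process whose time averages converge almost surely and in $L_1$. We derive both conclusions of their theorem from one identity and one use of ergodicity, and show that their additional hypothesis of uniform integrability is redundant under this definition of ergodicity. Their bounds for the weighted and mixture estimators, and the variance conditions in their catastrophe bond example, then follow from the Cauchy–Schwarz inequality.

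CCS Concepts: • **Computing methodologies** → **Modeling and simulation**

Additional Key Words and Phrases: Green simulation, likelihood ratio method, multiple importance sampling, ergodicity

## 1 INTRODUCTION

Suppose that a simulation model is run once per period, each time with inputs that describe the state of the world in that period. Likelihood ratios allow all the output accumulated so far to be used in estimating the expected performance at any one state. The main theorem of Feng and Staum (2017, Theorem 5.2) quantifies the benefit when the states are ergodic. Under the conditions recalled below, $n$ experiments of $r$ replications each yield a variance of order $1/(nr)$. This article shortens the proof and removes one hypothesis.

### 1.1 Setting

The target state and the number $r$ of replications are fixed, and $n\to\infty$. The state affects an experiment only through its sampling density. Given the states, the replications are independent. We treat the three estimators of Feng and Staum: the individual (ILR), weighted (WLR), and mixture (MLR) likelihood ratio estimators.

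### 1.2 Contributions

Feng and Staum's theorem gives two limits for the ILR estimator, one for the conditional variance given the states and one for the unconditional variance. Their proof is already short. It computes the conditional variance and applies ergodicity. A second argument then decomposes the unconditional variance, assumes uniform integrability to exchange a limit with an expectation, and applies ergodicity again.

We keep their conditional variance formula and eliminate the second argument. Once the estimator is centered at the true value, its unconditional variance is the expectation of a single ergodic average. Their definition of ergodicity already makes that average converge in $L_1$, a fact that their proof records but does not use. Theorem 3.2 therefore gives both limits at once, without uniform integrability.

The supporting results also become shorter.

- Their Corollary 5.3, on the WLR and MLR estimators, rests on four propositions and a lemma, which involve a Lagrangian, an auxiliary estimator, and a comparison with stratified sampling. We use one inequality twice (Corollary 3.3).
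- Their verification for the catastrophe bond example takes two lemmas and a proposition, based on Bessel function estimates. The same inequality gives a closed-form bound on the same parameter range (Appendix A).

Their corollary is stated with limits, whereas comparison with the ILR estimator controls only upper limits. Appendix B proves that the limits exist under the same assumptions. Appendix C discusses how the hypotheses are to be read. The proof of Theorem 3.2 uses none of the appendices.

### 1.3 Literature Review

The estimators and the convergence theorem are due to Feng and Staum (2017), with earlier versions in Feng and Staum (2015) and Feng (2016). Our comparisons are with the journal article, whose proof is the shortest we know of. Eckman and Feng (2018) and Liu and Zhou (2020) study states chosen using past output, a situation that we exclude.

Mixture weights come from multiple importance sampling; see Veach and Guibas (1995), Hesterberg (1995), and Owen and Zhou (2000). The comparison between the MLR and ILR variances is known (Martino et al. 2015; Elvira et al. 2019). It is usually proved with the inequality between arithmetic and harmonic means, as in Mukerjee and Elvira (2022). Our presentation differs only in centering before applying convexity. That step and the bound in Appendix A are instances of the classical convexity and data-processing inequalities for the $\chi^2$ divergence (Ali and Silvey 1966; Csiszár 1967). The limiting mixture density of Appendix B appears in Schuster and Klebanov (2018) and West et al. (2020), and our use of Fatou's lemma there follows Pratt (1960).

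## 2 THE LIKELIHOOD RATIO ESTIMATORS

The states $X_1,X_2,\ldots$ take values in a Polish space $\mathcal X$, and $\mathcal G_n=\sigma(X_1,\ldots,X_n)$. Each state $x'$ determines a probability density $h(\cdot;x')$ with respect to a $\sigma$-finite measure $dy$ on a space $\mathcal Y$. The function $h$ is jointly measurable. Experiment $k$ generates $Y_k^{(1)},\ldots,Y_k^{(r)}$ and evaluates a measurable function $F:\mathcal Y\to\mathbb R$ at each of them.

Fix a target state $x$, and define

$$
\varphi(y)=F(y)h(y;x),\qquad \mu=\int\varphi\,dy,\qquad
\sigma_x^2(x')=\int\left(\frac{\varphi(y)}{h(y;x')}-\mu\right)^2h(y;x')\,dy.
$$

The goal is to estimate $\mu$. We abbreviate $h_k=h(\cdot;X_k)$, $\bar h_n=\frac1n\sum_{k=1}^n h_k$, and $\sigma_k^2=\sigma_x^2(X_k)$, and we make three assumptions.

- **(H1)** For each $n$, given $\mathcal G_n$, the samples $Y_k^{(j)}$ with $k\le n$ and $j\le r$ are pairwise independent, and $Y_k^{(j)}$ has density $h_k$.
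- **(H2)** $h(y;x')>0$ for all $y\in\mathcal Y$ and $x'\in\mathcal X$.
- **(H3)** The function $\varphi$ is integrable, and $\sigma_x^2(x')<\infty$ for all $x'\in\mathcal X$.

Assumption (H1) is the content of Feng and Staum's (A1)–(A3) as used in their proof, except that pairwise independence suffices. Appendix C explains why the conditioning is on all of $\mathcal G_n$. Assumptions (H2) and (H3) follow from their (A4) and (A6). Their (A5) concerns computation only.

All three estimators have the form

$$
\widehat\mu_{n,r}=\frac1{nr}\sum_{k=1}^n\sum_{j=1}^r g_k\big(Y_k^{(j)}\big),
$$

with

$$
g_k^{ILR}=\frac{\varphi}{h_k},\qquad
g_k^{WLR}=nw_k\frac{\varphi}{h_k},\qquad
g_k^{MLR}=\frac{\varphi}{\bar h_n},\qquad
w_k=\frac{\sigma_k^{-2}}{\sum_{i=1}^n\sigma_i^{-2}}.
$$

Statements about the WLR estimator presuppose that its weights are defined, that is, $\sigma_k^2>0$ almost surely (a.s.) for every $k$. For any of the estimators, write

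$$
V_n^{*}=nr\,\mathbb V\mathrm{ar}\big[\widehat\mu^{*}_{n,r}\mid\mathcal G_n\big].
$$

## 3 CONVERGENCE OF THE ESTIMATORS

The assumption on the states and the definition it uses are those of Feng and Staum (2017, Definition 5.1).

- **(C1)** The state process is ergodic in the following sense.

**Definition 3.1.** The process $\{X_n\}$ is *ergodic* if it has a stationary probability measure $\pi$ and every $\pi$-integrable Borel function $f:\mathcal X\to\mathbb R$ satisfies

$$
\frac1n\sum_{k=1}^n f(X_k)\longrightarrow\int f\,d\pi\qquad\text{a.s. and in }L_1. \tag{1}
$$

The next result contains both parts of their Theorem 5.2.

**Theorem 3.2.** *Assume (H1)–(H3) and (C1), and suppose that $v=\int\sigma_x^2\,d\pi$ is finite. Then*

$$
nr\,\mathbb V\mathrm{ar}\big[\widehat\mu^{ILR}_{n,r}\mid\mathcal G_n\big]\to v\quad\text{a.s. and in }L_1,
\qquad\text{and}\qquad
nr\,\mathbb V\mathrm{ar}\big[\widehat\mu^{ILR}_{n,r}\big]\to v.
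$$

*Proof.* Given $\mathcal G_n$, the errors $(\varphi/h_k)(Y_k^{(j)})-\mu$ are uncorrelated, with mean $\int\varphi\,dy-\mu=0$ and second moments $\sigma_k^2$. Hence $Z_n=\sqrt{nr}\,(\widehat\mu^{ILR}_{n,r}-\mu)$ has conditional mean zero and

$$
\mathbb E[Z_n^2\mid\mathcal G_n]=\frac1n\sum_{k=1}^n\sigma_x^2(X_k). \tag{2}
$$

By (1), this converges to $v$ a.s. and in $L_1$, which is the first claim. Convergence in $L_1$ implies convergence of expectations, so $\mathbb V\mathrm{ar}[Z_n]=\mathbb E[Z_n^2]\to v$. □

For the other two estimators we use the Cauchy–Schwarz inequality in the form

$$
\frac{\left(\sum_k a_k\right)^2}{\sum_k b_k}\le\sum_k\frac{a_k^2}{b_k},\qquad a_k\in\mathbb R,\quad b_k>0. \tag{3}
$$

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, let $*$ denote WLR or MLR. Then $\widehat\mu^*_{n,r}$ is conditionally unbiased and $V_n^*\le V_n^{ILR}$. Consequently,*

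$$
\limsup_{n\to\infty}V_n^*\le v\quad\text{a.s.},\qquad
\limsup_{n\to\infty}nr\,\mathbb V\mathrm{ar}\big[\widehat\mu^*_{n,r}\big]\le v.
$$

*Proof.* In both cases $|g_k|\le n|\varphi|/h_k$, so the conditional second moments are finite. Also $\frac1n\sum_k g_kh_k=\varphi$, so the conditional mean is $\mu$.

For WLR, inequality (3) with $a_k=1$ and $b_k=\sigma_k^{-2}$ gives

$$
V_n^{WLR}=n\sum_{k=1}^n w_k^2\sigma_k^2=\frac{n}{\sum_{k=1}^n\sigma_k^{-2}}\le\frac1n\sum_{k=1}^n\sigma_k^2. \tag{4}
$$

For MLR, bound the variance of each term by its mean squared distance from $\mu$. Then apply (3) pointwise with $a_k=\varphi-\mu h_k$ and $b_k=h_k$:

$$
V_n^{MLR}\le\int\frac{(\varphi-\mu\bar h_n)^2}{\bar h_n}\,dy
\le\frac1n\sum_{k=1}^n\int\frac{(\varphi-\mu h_k)^2}{h_k}\,dy=\frac1n\sum_{k=1}^n\sigma_k^2.
$$

By (2), both right sides equal $V_n^{ILR}$. Conditional unbiasedness gives $nr\,\mathbb V\mathrm{ar}[\widehat\mu^*_{n,r}]=\mathbb E[V_n^*]\le\mathbb E[V_n^{ILR}]$, and Theorem 3.2 completes the proof. □

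By Proposition B.1, both upper limits are limits.

## 4 CONCLUSIONS AND FUTURE RESEARCH

Under (H1)–(H3), the scaled conditional variance of the ILR estimator is a time average. When the states satisfy Definition 3.1 and $\sigma_x^2$ is $\pi$-integrable, the two modes of convergence of that average give the two conclusions of Feng and Staum's theorem.

Our results, like theirs, concern a fixed target. They do not cover the moving target $X_n$, estimated WLR weights, or states that react to past output. It would be useful to know which of these extensions admit an equally direct argument.

## APPENDIX

## A THE VARIANCE CONDITIONS IN THE CATASTROPHE BOND EXAMPLE

In this example (Feng and Staum 2017, Section 6.1), $|F|\le1$ and a state $x$ determines parameters $(\lambda,\theta)$. The sample is the sum of a Poisson number, with mean $\lambda$, of independent exponential losses with mean $\theta$. With respect to Lebesgue measure plus a unit atom at zero, its density is

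$$
h(0;x)=p_0(\lambda),\qquad h(y;x)=\sum_{m\ge1}p_m(\lambda)\gamma_m(y;\theta)\quad(y>0),
$$

where $p_m(\lambda)=e^{-\lambda}\lambda^m/m!$ and $\gamma_m(y;\theta)=y^{m-1}e^{-y/\theta}/((m-1)!\,\theta^m)$.

**Proposition A.1.** *Suppose that the parameters of every state lie in $[\underline\lambda,\bar\lambda]\times[\underline\theta,\bar\theta]$, where $\underline\lambda>0$ and $0<\underline\theta\le\bar\theta<2\underline\theta$. If $x$ and $x'$ have parameters $(\lambda,\theta)$ and $(\lambda',\theta')$, then*

$$
\sigma_x^2(x')\le\exp\left(\lambda'-2\lambda+\frac{\rho\lambda^2}{\lambda'}\right),\qquad
\rho=\frac{\theta'^2}{\theta(2\theta'-\theta)}.
$$

*In particular, $\sigma_x^2$ is bounded. Thus (H3) holds, $v<\infty$, and $\{\sigma_k^2\}$ is uniformly integrable.*

*Proof.* Since $2\theta'>\theta$, a gamma integral gives $\int_0^\infty\gamma_m(y;\theta)^2/\gamma_m(y;\theta')\,dy=\rho^m$. Apply (3) to the series for $h$ and include the atom as the term $m=0$:

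$$
\sigma_x^2(x')\le\int\frac{h(y;x)^2}{h(y;x')}\,dy
\le\sum_{m\ge0}\frac{p_m(\lambda)^2}{p_m(\lambda')}\rho^m
=e^{\lambda'-2\lambda}\sum_{m\ge0}\frac{(\rho\lambda^2/\lambda')^m}{m!}.
$$

This is the stated bound. It is continuous, hence bounded, on the compact parameter set. □

## B EXISTENCE OF THE LIMITS FOR THE WLR AND MLR ESTIMATORS

Let $h_\pi(y)=\int h(y;x')\,d\pi(x')$, which is a positive probability density, and put $G=\varphi/h_\pi$. Write $\mathbb V\mathrm{ar}_{x'}$ for variance under $h(\cdot;x')$.

**Proposition B.1.** *Under the assumptions of Theorem 3.2, for $*$ equal to WLR or MLR, we have $V_n^*\to v^*$ a.s. and in $L_1$, and $nr\,\mathbb V\mathrm{ar}[\widehat\mu^*_{n,r}]\to v^*$. Here, with $1/0=\infty$ and $1/\infty=0$,*

$$
v^{WLR}=\left(\int\sigma_x^{-2}\,d\pi\right)^{-1},\qquad
v^{MLR}=\int\mathbb V\mathrm{ar}_{x'}[G]\,d\pi(x').
$$

*Proof.* For WLR, by the formula in (4), almost sure convergence amounts to $\frac1n\sum_k\sigma_k^{-2}\to\int\sigma_x^{-2}\,d\pi$. If the integral is finite, apply (1) to $\sigma_x^{-2}\mathbf 1_{\{\sigma_x^2>0\}}$. Otherwise, apply (1) to $\min(\sigma_x^{-2},M)$ and let $M\to\infty$.

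For MLR, put

$$
G_n=\frac{\varphi}{\bar h_n},\qquad q_n=\frac1n\sum_{k=1}^n\frac{\varphi^2}{h_k},\qquad q=\int\frac{\varphi^2}{h(\cdot;x')}\,d\pi(x').
$$

Then $\int q_n\,dy=V_n^{ILR}+\mu^2\to v+\mu^2=\int q\,dy$ a.s. By (1) and Fubini's theorem, almost surely $\bar h_n\to h_\pi$ and $q_n\to q$ at almost every $y$. Inequality (3) gives $\varphi^2/\bar h_n\le q_n$, and hence $\varphi^2/h_\pi\le q$ almost everywhere. Fatou's lemma applied to $q_n-\varphi^2/\bar h_n$ now yields

$$
\limsup_n\int\frac{\varphi^2}{\bar h_n}\,dy\le\int\frac{\varphi^2}{h_\pi}\,dy<\infty\quad\text{a.s.}
$$

For bounded measurable $u$, Equation (1) gives $\int u^2\bar h_n\,dy\to\int u^2h_\pi\,dy$ a.s. Since $G_n\bar h_n=Gh_\pi=\varphi$, expanding the squares shows that

$$
\limsup_n\int(G_n-u)^2\bar h_n\,dy\le\int(G-u)^2h_\pi\,dy\quad\text{a.s.} \tag{5}
$$

Define seminorms by

$$
\|f\|_n^2=\frac1n\sum_{k=1}^n\mathbb V\mathrm{ar}_{X_k}[f]\le\int f^2\bar h_n\,dy,\qquad
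\|f\|_\pi^2=\int\mathbb V\mathrm{ar}_{x'}[f]\,d\pi(x')\le\int f^2h_\pi\,dy.
$$

We have $V_n^{MLR}=\|G_n\|_n^2$, and $\|u\|_n\to\|u\|_\pi$ a.s. by (1). The triangle inequality and (5) give

$$
\limsup_n\big|\,\|G_n\|_n-\|G\|_\pi\big|\le2\left(\int(G-u)^2h_\pi\,dy\right)^{1/2}\quad\text{a.s.}
$$

Take $u=G\mathbf 1_{\{|G|\le M\}}$ and let $M\to\infty$ through the integers. This proves $V_n^{MLR}\to v^{MLR}$ a.s.

For either estimator, Corollary 3.3 implies $v^*\le v$ and

$$
|V_n^*-v^*|\le|\min(V_n^*,v)-v^*|+(V_n^{ILR}-v)^+.
$$

The first term tends to zero in $L_1$ by bounded convergence, and the second by Theorem 3.2. Hence $V_n^*\to v^*$ in $L_1$, and $nr\,\mathbb V\mathrm{ar}[\widehat\mu^*_{n,r}]=\mathbb E[V_n^*]\to v^*$. □

## C REMARKS ON THE HYPOTHESES

**Convergence in $L_1$.** This clause belongs to Feng and Staum's definition of ergodicity, but it does not hold automatically for a positive Harris recurrent chain started out of stationarity. For example, $X_2,X_3,\ldots$ may be independent with law $\pi$ while $\mathbb E|f(X_1)|=\infty$ for some $\pi$-integrable $f$. If the clause is deleted, their uniform integrability hypothesis restores every conclusion.

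**Proposition C.1.** *Theorem 3.2, Corollary 3.3, and Proposition B.1 remain true if (1) is assumed only almost surely and $\{\sigma_k^2\}$ is uniformly integrable.*

*Proof.* The $L_1$ clause was used only to obtain $\mathbb E|V_n^{ILR}-v|\to0$. With $f_M=\min(\sigma_x^2,M)$, Equation (2) gives

$$
\mathbb E|V_n^{ILR}-v|\le\mathbb E\left|\frac1n\sum_{k=1}^n f_M(X_k)-\int f_M\,d\pi\right|+\sup_k\mathbb E(\sigma_k^2-M)^++\int(\sigma_x^2-M)^+d\pi.
$$

The first term vanishes as $n\to\infty$ by bounded convergence. The other two vanish as $M\to\infty$. □

**Conditioning on all the states.** Feng and Staum word their (A2) and (A3) in terms of two samples at a time, while their proof uses independence given $\mathcal G_n$, as in (H1). The weaker reading would make the conditional limit false.

To see this, take $r=1$, $\mathcal X=\mathcal Y=\{-1,1\}$, $h\equiv1/2$, and $F(y)=y$, so that $\mu=0$ and $v=1$. Let $Y_{-1},Y_0,Y_1,\ldots$ be independent uniform signs and set $X_k=Y_{k-1}Y_{k-2}$. The states are independent uniform signs, so (C1) holds. Flipping every $Y_i$ leaves the states unchanged, so each $Y_k$ is independent of the whole state process. It is also independent of $(X_k,X_{k'},Y_{k'})$ for each $k'\ne k$.

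However, $X_1,\ldots,X_n$ determine $Y_1,\ldots,Y_{n-1}$ up to a common sign. Therefore

$$
V_n^{ILR}=\frac{(Y_1+\cdots+Y_{n-1})^2+1}{n},
$$

which converges in distribution to $\chi_1^2$ rather than to the constant $1$.
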